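# Lloyd's $K$-Means Algorithm Reaches Relative Frank-Wolfe Gap $\varepsilon$ in $\Theta(K/\varepsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokojovy, Jobe and Lacoste-Julien (2026) identified Lloyd's $K$-means algorithm as a Frank-Wolfe (FW) method and bounded its smallest FW gap by $h_0/(t+1)$, where $h_0$ is the initial suboptimality. After poor seeding, $h_0$ can exceed the current sum of squared errors (SSE) by an arbitrary factor. We remove the dependence on the starting point. On every run, the relative SSE decreases sum to at most $9(K-1)$. The smallest ratio of the FW gap to the *current* SSE is therefore at most $9(K-1)/(t+1)$, for all data, seeds, tie-breaking rules and treatments of empty clusters. We also prove a lower bound that matches this rate jointly in $K$ and $t$. Hence the classical relative-improvement stopping rule takes $\Theta(K/\varepsilon)$ iterations in the worst case. The same construction shows that the earlier absolute rate has the optimal order, already for two clusters.

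## 1 INTRODUCTION

The algorithm of Lloyd (1982) alternates between assigning points to their nearest centers and moving centers to cluster means. Reaching a fixed point can take exponentially many iterations (Vattani, 2011), so the algorithm is usually stopped early. A classical rule stops it once an iteration removes at most an $\varepsilon$-fraction of the SSE (Linde et al., 1980).

Pokojovy et al. (2026) analyze early stopping through the FW algorithm. Their main theorem gives an FW gap of at most $h_0/(t+1)$ at one of the iterates $0,\dots,t$. They accordingly propose tolerances proportional to the initial SSE or the total sum of squares. Both scales can be far larger than the SSE of the returned clustering, for instance when the data contain a few very distant groups. The guarantee may then allow one more iteration to remove almost all of the remaining error. We show that the gap can instead be measured against the current SSE, and we determine the exact order of the resulting rate.

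**Contributions.**

- We prove the rate $9(K-1)/(t+1)$ for the relative FW gap and the relative SSE decrease (Theorem 2). The bound involves no property of the data or the seeds.
- For all $K\ge2$ and $T\ge1$, we construct a run whose relative gap is $\Omega(\min\{1,K/T\})$ at each of its first $T$ iterations (Theorem 7). The points are distinct and unweighted, and there are no ties or empty clusters.

**Relevance.** With the relative stopping rule, Lloyd's algorithm uses $\mathcal O(ndK^2/\varepsilon)$ arithmetic operations from any initialization. To our knowledge, no iteration bound depending only on $K$ and $\varepsilon$ was known for this rule.

**Setup.** Fix $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ and $K\ge2$. For a one-hot assignment $\boldsymbol w\in\{0,1\}^{n\times K}$ and centers $\boldsymbol\mu=(\boldsymbol\mu_1,\dots,\boldsymbol\mu_K)$, let
$$Q(\boldsymbol w,\boldsymbol\mu)=\sum_{i,k}w_{ik}\|\boldsymbol x_i-\boldsymbol\mu_k\|^2 .$$
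A *run* starts at any $\boldsymbol w^{(0)}$ and satisfies
$$\boldsymbol\mu^{(t)}\in\arg\min Q(\boldsymbol w^{(t)},\cdot),\qquad \boldsymbol w^{(t+1)}\in\arg\min Q(\cdot,\boldsymbol\mu^{(t)}).$$
Thus ties are broken arbitrarily, and the center of an empty cluster may lie anywhere. The SSE, the FW gap and the SSE decrease are
$$f_t=Q(\boldsymbol w^{(t)},\boldsymbol\mu^{(t)}),\qquad g_t=f_t-Q(\boldsymbol w^{(t+1)},\boldsymbol\mu^{(t)}),\qquad \Delta_t=f_t-f_{t+1}.$$
With $n_k^{(t)}$ denoting cluster sizes,
$$\Delta_t=g_t+\sum_k n_k^{(t+1)}\|\boldsymbol\mu_k^{(t+1)}-\boldsymbol\mu_k^{(t)}\|^2\ \ge\ g_t\ \ge\ 0. \tag{1}$$
Pokojovy et al. (2026) equate $g_t$ with $\Delta_t$, omitting the sum in (1), although their rate holds for both. Our upper bound is for $\Delta_t$ and our lower bound is for $g_t$, so each covers both quantities.

Let $\Phi_j$ be the optimal SSE with at most $j$ clusters. Then $\Phi_K\le f_t\le\Phi_1$ and $h_0=f_0-\Phi_K$. We read $0/0$ as $0$. Unsubscripted $c,C$ are positive absolute constants that may change between occurrences.

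## 2 RELATED WORK

**Frank-Wolfe Rates.** Yurtsever and Sra (2022) give the rate $h_0/(t+1)$ for smooth concave objectives. Pokojovy et al. (2026) extend it to semismooth ones and apply it to $K$-means. Both proofs telescope the objective. Telescoping its logarithm gives the folklore relative rate $\ln(f_0/\Phi_K)/(t+1)$. This is useful after good seeding, but its numerator is unbounded even for $K=2$.

**Iteration Counts for $K$-Means.** Arthur and Vassilvitskii (2006) and Vattani (2011) prove superpolynomial and exponential lower bounds for exact termination. Those bounds count iterations regardless of how little they improve the SSE. Har-Peled and Sadri (2005) give upper bounds in terms of $n$ and the spread. For data in $[0,1]^d$, Schwartzman (2023) obtains $\mathcal O(d/\varepsilon)$ iterations under an absolute tolerance on the mean squared error, also with sufficiently large mini-batches.

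**Sources of the Techniques.** Ostrovsky et al. (2012) show that Lloyd-type methods perform well when $\Phi_K\ll\Phi_{K-1}$. Lemma 1 adapts their center-separation argument. We apply it to every $j\le K$, which makes a separation assumption unnecessary.

The lower bound uses repeated folding, as in the polyhedral approximations of Ben-Tal and Nemirovski (2001) and the nonnegative factorizations of distance matrices of Hrubeš (2012). Its trajectory is a multiscale curve in the spirit of Whitney (1935) and Assouad (1983). Geometrically scaled gadgets and the simulation of weights by nearby points appear in Vattani (2011). Our delay chains resemble the one-dimensional example of Har-Peled and Sadri (2005).

## 3 RELATIVE FW GAP OF LLOYD'S $K$-MEANS

We first show that one iteration crosses almost the entire range between two consecutive optimal values.

**Lemma 1.** *Let $2\le j\le K$. If $f_t\le\Phi_{j-1}/21$, then $f_{t+1}\le49\,\Phi_j$.*

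*Proof.* Since $f_{t+1}\le f_t$, we may assume $f_t>49\Phi_j$. Then $\Phi_j<\Phi_{j-1}$, so an optimal $j$-partition has nonempty clusters $A_1,\dots,A_j$ with distinct means $\boldsymbol c_1,\dots,\boldsymbol c_j$.

Reassigning $A_a$ to $\boldsymbol c_b$, where $b\ne a$, leaves $j-1$ centers in use. Hence
$$|A_a|\,\|\boldsymbol c_a-\boldsymbol c_b\|^2\ge\Phi_{j-1}-\Phi_j\ge\tfrac{1028}{49}f_t .$$
Let $d_a=\min_k\|\boldsymbol c_a-\boldsymbol\mu_k^{(t)}\|$. Every $\boldsymbol x\in A_a$ satisfies $d_a\le\|\boldsymbol x-\boldsymbol c_a\|+\min_k\|\boldsymbol x-\boldsymbol\mu^{(t)}_k\|$. By Minkowski's inequality,
$$|A_a|\,d_a^2\le\big(\sqrt{\Phi_j}+\sqrt{f_t}\big)^2\le\tfrac{64}{49}f_t .$$
Together these give
$$d_a\le\tfrac14\|\boldsymbol c_a-\boldsymbol c_b\|\qquad(b\neq a). \tag{2}$$

For each $k$, let $\tilde{\boldsymbol\mu}_k$ be a nearest point to $\boldsymbol\mu_k^{(t)}$ among $\boldsymbol c_1,\dots,\boldsymbol c_j$. Suppose $\boldsymbol w^{(t+1)}$ assigns $\boldsymbol x\in A_a$ to cluster $k$, and put $s=\|\boldsymbol x-\boldsymbol c_a\|$. We claim that $\|\boldsymbol x-\tilde{\boldsymbol\mu}_k\|^2\le49s^2$.

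Only the case $\tilde{\boldsymbol\mu}_k=\boldsymbol c_b$ with $b\ne a$ needs proof. Let $D=\|\boldsymbol c_b-\boldsymbol c_a\|$ and $\xi=\langle\boldsymbol x-\boldsymbol c_a,\boldsymbol c_b-\boldsymbol c_a\rangle/D\le s$. The center $\boldsymbol\mu_k^{(t)}$ is at least as close to $\boldsymbol c_b$ as to $\boldsymbol c_a$, and it is a nearest center to $\boldsymbol x$. With (2), this yields
$$D/2-\xi\le\|\boldsymbol x-\boldsymbol\mu_k^{(t)}\|\le s+d_a\le s+D/4 .$$
Thus $D\le8s$ and $D/2-\xi\le3s$, so
$$\|\boldsymbol x-\boldsymbol c_b\|^2=s^2+2D(D/2-\xi)\le49s^2 .$$
Summing the claim over the data gives $f_{t+1}\le Q(\boldsymbol w^{(t+1)},\tilde{\boldsymbol\mu})\le49\Phi_j$. ∎

**Theorem 2 (Initialization-free rate).** *Every run satisfies*
$$\sum_{t\ge0}\frac{\Delta_t}{f_t}\le9(K-1). \tag{3}$$
*Consequently, for every $t\geq0$,*
$$\min_{0\le\tau\le t}\frac{g_\tau}{f_\tau}\le\min_{0\le\tau\le t}\frac{\Delta_\tau}{f_\tau}\le\frac{9(K-1)}{t+1}. \tag{4}$$
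*Moreover, some $\tau\le t$ satisfies $g_\tau\le\Delta_\tau\le2\min\{h_0,\,9(K-1)f_\tau\}/(t+1)$.*

By Lemma 1, the SSE can linger only within a constant factor of one of $\Phi_1,\dots,\Phi_K$. These ranges have total length $\mathcal O(K)$ on a logarithmic scale, however far apart they lie.

*Proof.* The intervals $I_t=(f_{t+1},f_t]$ are disjoint subsets of $(\Phi_K,\Phi_1]$. For $2\le j\le K$, let $U_j=(49\Phi_j,\Phi_{j-1}/21]$, which may be empty.

If $I_t$ is the first interval to meet $U_j$, then $f_{t+1}<\Phi_{j-1}/21$. Lemma 1 gives $f_{t+2}\le49\Phi_j$, so only $I_t$ and $I_{t+1}$ can meet $U_j$. Steps whose intervals meet some $U_j$ therefore contribute at most $2(K-1)$ to (3).

Every other $I_t$ is contained in
$$\bigcup_{j=2}^K\Big((\Phi_j,49\Phi_j]\cup(\Phi_{j-1}/21,\Phi_{j-1}]\Big).$$
Since $\Delta_t/f_t\le\int_{I_t}ds/s$, these steps contribute at most $(K-1)\ln(49\cdot21)<7(K-1)$. This proves (3), and (4) follows using (1).

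Finally, $\sum_t\Delta_t\le h_0$ and (3) give $\sum_t\Delta_t/\min\{h_0,9(K-1)f_t\}\le2$. This proves the last assertion. ∎

**Remark 3.** Concavity alone gives no relative rate. Consider $f(x)=2-2x_1^2-x_2^2\ge0$ on the unit disc. Unit-step FW is the power method for $\operatorname{diag}(2,1)$. From a point of the unit circle with $x_1x_2\neq0$, we have $0<f_t\to0$ and $g_t=2(\sqrt{4-3f_t}-2+f_t)$. Thus $g_t/f_t\to1/2$.

## 4 A MATCHING LOWER BOUND

To match (4), the SSE must pass through $\Omega(K)$ scales and spend $\Omega(1/\varepsilon)$ iterations on each, with relative gap at least $\varepsilon$ throughout. We first reduce this task to an iteration on signed sums of vectors.

**Sign Systems.** A *sign system of length $T$* is a finite family of nonzero Euclidean vectors $\boldsymbol a_i$ with the following data.

Each vector is *active* on a nonempty interval of times in $\{0,\dots,T\}$. It is *waiting* before that interval and *retired* after it. Some vector is active at every time, and the active sets at times $0$ and $1$ agree. Active vectors have coefficients $\sigma_i(t)\in[-1,1]$, and the state is
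$$\boldsymbol y_t=\sum_{i\text{ active at }t}\sigma_i(t)\boldsymbol a_i .$$
For every $i$ active at time $t+1$, we require
$$\sigma_i(t+1)\langle\boldsymbol a_i,\boldsymbol y_t\rangle=|\langle\boldsymbol a_i,\boldsymbol y_t\rangle|. \tag{5}$$

A vector is *transient* if it is not active at all times. Let $W_t$ be the sum of the norms of the vectors not retired at time $t$. The step from $t$ to $t+1$ is *$\eta$-productive*, for $\eta>0$, if one of the following holds:

- (i) the active set is unchanged and $\langle\boldsymbol y_{t+1}-\boldsymbol y_t,\boldsymbol y_t\rangle\ge\eta W_t^2$;
- (ii) a vector of norm at least $\eta W_t$ is active at $t$ and retired at $t+1$.

The next lemma is proved in Section A.1.

**Lemma 4.** *Suppose a sign system of length $T$ has $m$ transient vectors and all its steps are $\eta$-productive. Then some finite set of distinct unweighted points admits a run with at most $2+32m$ clusters whose first $T$ steps have no ties or empty clusters and satisfy $g_t\ge c\eta f_t>0$. If $m=0$, they also satisfy $g_t\ge c\eta\Phi_1$.*

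**Triangular Waves.** Define the $1$-periodic functions
$$p(x)=4\operatorname{dist}(x,\mathbb Z),\qquad\alpha(x)=1-p(x),\qquad\beta(x)=\alpha(x-\tfrac14),$$
and the closed polygonal curve
$$\Gamma(x)=\big(1,\ p(x),\ \beta(x),\ p(2x)/\sqrt2,\ \beta(2x)/\sqrt2\big)\in\mathbb R^5 .$$
Call $(u,v)$ *adjacent* if $u=i/2^k$ and $v=(i+1)/2^k$ for integers $i$ and $k\ge5$.

We will couple copies of $\Gamma$ like gears, each turning twice as fast as the previous one. Part (a) below couples two gears, and parts (b) and (c) close the two ends of the train. The proof is in Section A.2.

**Lemma 5.** *There are a power of two $M\ge32$, an affine function $\gamma:\mathbb R\to\mathbb R$, a $1$-periodic map $\Gamma_*:M^{-1}\mathbb Z\to\mathbb R^M$, a vector $\boldsymbol b_*\in\mathbb R^M$, and uniformly bounded vectors $\boldsymbol m(u,v),\boldsymbol b_\omega\in\mathbb R^5$ ($u,v\in\mathbb R$, $0<\omega\le1$), such that every adjacent pair $(u,v)$ has these properties.*

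*(a) For every real $x$,*
$$\langle\boldsymbol m(u,v)-\Gamma(v),\Gamma(x)\rangle-\tfrac12\langle\boldsymbol m(2u,2v),\Gamma(2x)\rangle\ge0,$$
*with equality at $x=u$.*

*(b) If $u,v,x\in[0,\frac1{16}]$, then*
$$\langle\boldsymbol b_{v-u}-\boldsymbol m(u,v),\Gamma(x)\rangle-\gamma(v)\gamma(x)=0.$$

*(c) If $v-u=1/M$ and $x\in M^{-1}\mathbb Z$, then*
$$\langle\boldsymbol m(u,v)-\Gamma(v),\Gamma(x)\rangle+\langle\boldsymbol b_*-\Gamma_*(v),\Gamma_*(x)\rangle$$
*is zero when $x\equiv u\pmod 1$ and is at least $M^{-2}$ otherwise.*

**The Gear Train.** The construction has $J$ phases, each of order $2^L$ steps. Between phases, the largest gear is removed and a new smallest gear is attached. All other gears are reused, so a phase adds only $\mathcal O(1)$ transient vectors, regardless of $L$.

**Lemma 6.** *For all integers $J,L\ge1$, there is a sign system of length at least $J2^L$, with at most $C(J-1)$ transient vectors, all of whose steps are $c2^{-L}$-productive.*

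*Proof.* Take mutually orthogonal spaces $E_k\cong\mathbb R^5$ for $0\le k<J+L$, and $E_j^{\rm top}\cong\mathbb R$, $E_j^{\rm bot}\cong\mathbb R^M$ for $0\le j<J$. Let $\boldsymbol e$ be a unit vector orthogonal to all of them. Put
$$r_k=2^{-k/2},\qquad\omega=2^{-L}/M,\qquad P=1/(16\omega)\ge2^{L+1}.$$
For $0\le j<J$ and $0\le s\le P$, let $\boldsymbol z_{j,s}$ have the following components and no others:
$$r_j\gamma(s\omega)\in E_j^{\rm top},\qquad r_{j+\ell}\Gamma(2^\ell s\omega)\in E_{j+\ell}\ \ (0\le\ell\le L),\qquad r_{j+L}\Gamma_*(2^Ls\omega)\in E_j^{\rm bot}.$$

*Links.* Fix $j$ and $s<P$. Write $u_\ell=2^\ell s\omega$, $v_\ell=2^\ell(s+1)\omega$ and $\boldsymbol m_\ell=\boldsymbol m(u_\ell,v_\ell)$. The pairs $(u_\ell,v_\ell)$ are adjacent for $0\le\ell\le L$. Define the top, middle and bottom *links*
$$\begin{aligned}
r_j\big(-\gamma(v_0),\ \boldsymbol b_\omega-\boldsymbol m_0\big)&\in E_j^{\rm top}\oplus E_j,\\
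r_{j+\ell}\big(\boldsymbol m_\ell-\Gamma(v_\ell),\ -\boldsymbol m_{\ell+1}/\sqrt2\big)&\in E_{j+\ell}\oplus E_{j+\ell+1}\qquad(0\le\ell<L),\\
r_{j+L}\big(\boldsymbol m_L-\Gamma(v_L),\ \boldsymbol b_*-\Gamma_*(v_L)\big)&\in E_{j+L}\oplus E_j^{\rm bot}.
\end{aligned}$$
Let $\boldsymbol S_{j,s}$ be their sum. The $\boldsymbol m_\ell$ cancel, leaving
$$\boldsymbol S_{j,s}=\boldsymbol d_j-\boldsymbol z_{j,s+1}, \tag{6}$$
where $\boldsymbol d_j$ has components $r_j\boldsymbol b_\omega\in E_j$ and $r_{j+L}\boldsymbol b_*\in E_j^{\rm bot}$. Lemma 5 gives
$$\langle\boldsymbol S_{j,s},\boldsymbol z_{j,s}\rangle=0,\qquad\langle\boldsymbol S_{j,s},\boldsymbol z_{j,s+1}\rangle\ge r_j^2\,2^{-L}M^{-2}. \tag{7}$$

*Generators.* Consider the three fixed sets
$$\{(\gamma(x),\Gamma(x)):0\le x\le\tfrac1{16}\},\quad\{(\Gamma(x),\Gamma(2x)/\sqrt2):x\in\mathbb R\},\quad\{(\Gamma(x),\Gamma_*(x)):x\in M^{-1}\mathbb Z\}.$$
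The convex hull of each is a polytope. Its dual cone, consisting of the vectors with nonnegative inner product with the whole set, is therefore finitely generated. By Lemma 5, each link without its prefactor lies in the corresponding dual cone and has norm at most an absolute constant $C_1$.

Fix finitely many nonzero generators of each cone. Scale them so that every cone element of norm at most $C_1$ is a combination with coefficients in $[0,1]$. This is possible by Carathéodory's theorem: each element is a nonnegative combination of linearly independent generators, and there are finitely many such subsets.

For each link of phase $j$, place a copy of the corresponding generators in its subspace, multiplied by its prefactor. Call the resulting family $\mathcal A_j$. It does not depend on $s$. The middle copy in $E_k\oplus E_{k+1}$ has prefactor $r_k$, and we share it among all phases that use it.

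By construction, $\sum_{\boldsymbol a\in\mathcal A_j}\|\boldsymbol a\|\le Cr_j$ and $\langle\boldsymbol a,\boldsymbol z_{j,s}\rangle\ge0$ for $\boldsymbol a\in\mathcal A_j$. Also,
$$\boldsymbol S_{j,s}=\sum_{\boldsymbol a\in\mathcal A_j}\kappa_{\boldsymbol a}(j,s)\,\boldsymbol a,\qquad\kappa_{\boldsymbol a}(j,s)\in[0,1].$$
The first identity in (7) forces
$$\kappa_{\boldsymbol a}(j,s)=0\quad\text{whenever}\quad\langle\boldsymbol a,\boldsymbol z_{j,s}\rangle>0. \tag{8}$$

*Schedule.* Let time run lexicographically through the pairs $(j,s)\neq(0,0)$. The family $\mathcal A_j$ is active throughout phase $j$. At each time, one further vector is active, with coefficient $1$.

- At time $(j,s+1)$, where $0\le s<P$, set $\sigma_{\boldsymbol a}=1-\kappa_{\boldsymbol a}(j,s)$. The further vector is the *bias* $\boldsymbol d_j-\sum_{\mathcal A_j}\boldsymbol a+Rr_j\boldsymbol e$.
- At time $(j,0)$, where $j\ge1$, set $\sigma_{\boldsymbol a}=\operatorname{sign}\langle\boldsymbol a,\boldsymbol z_{j-1,P}\rangle$. The further vector is the *reset* $\boldsymbol z_{j,0}-\sum_{\mathcal A_j}\sigma_{\boldsymbol a}\boldsymbol a+Rr_j\boldsymbol e$.

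By (6), the state at every time is $\boldsymbol y_{j,s}=\boldsymbol z_{j,s}+Rr_j\boldsymbol e$.

In phase $j$, the parts of the states, bias and reset orthogonal to $\boldsymbol e$ have norm at most $C_2r_j$, where $C_2$ is absolute and independent of $R$. Take $R=2C_2$. Then every bias and reset has positive inner product with every state. Together with (8), this verifies (5). The length is $J(P+1)-2\ge J2^L$, and the first two active sets agree.

*Productivity.* In phase $j$, summing norms over the current and later phases gives $W_t\le Cr_j$. For $1\le s<P$, equations (6) and (7) give
$$\langle\boldsymbol y_{j,s+1}-\boldsymbol y_{j,s},\boldsymbol y_{j,s}\rangle=\langle\boldsymbol S_{j,s-1}-\boldsymbol S_{j,s},\boldsymbol z_{j,s}\rangle\ge r_j^2\,2^{-L}M^{-2}.$$
These steps satisfy (i). Every other step retires a bias or reset of norm at least $Rr_j$ and satisfies (ii).

*Transient vectors.* There are none if $J=1$. For $J\ge2$, the top copies, bottom copies, biases and resets contain $\mathcal O(J)$ vectors in total. The middle copy with index $k$ is active in the consecutive phases satisfying $j\le k\le j+L-1$. It is transient only if $k\le J-2$ or $L\le k\le J+L-2$. This leaves at most $2(J-1)$ transient middle copies. ∎

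**Theorem 7 (Lower bound).** *There is an absolute constant $c_0\in(0,1)$ with the following property. For all $K\ge2$ and $T\ge1$, there are a finite set of distinct unweighted points and $K$ seeds for which the first $T$ iterations have no ties or empty clusters, and*
$$g_t\ge c_0\min\{1,K/T\}\,f_t>0\qquad(0\le t<T).$$
*For $K=2$, the same instance satisfies $g_t\ge c_0\Phi_1/T$ for $0\le t<T$.*

*Proof.* Let $C_3\geq1$ be the constant bounding the transient vectors in Lemma 6. Put $J=1+\lfloor(K-2)/(32C_3)\rfloor$, so that $J\ge cK$. Let $L\ge1$ be minimal with $J2^L\ge T+1$. Then $2^{-L}\ge\frac14\min\{1,J/T\}$.

Lemmas 4 and 6 give a run with at most $K$ clusters and the required gap for $T+1$ steps. Add sufficiently distant singleton clusters to obtain exactly $K$. This changes neither $f_t$ nor $g_t$. Use the centers at time $0$ as seeds and shift time by one.

For $K=2$, we have $J=1$ and no transient vectors, so the last assertion of Lemma 4 applies. ∎

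**Remark 8.** Adding $K-2$ distant singleton clusters to the two-cluster instance gives $g_t\ge c_0f_0/T\ge c_0h_0/T$ for all $t<T$. Thus the absolute rate of Pokojovy et al. (2026) has the optimal order for every $K\ge2$.

## 5 DISCUSSION & IMPLICATIONS

**Discussion.** Since $g_t\le\Delta_t\le f_t$, Theorems 2 and 7 give
$$\sup_{\text{data, runs}}\ \min_{0\le\tau\le t}\frac{g_\tau}{f_\tau}=\Theta\Big(\min\Big\{1,\frac K{t+1}\Big\}\Big),$$
with absolute constants. The same holds with $\Delta_\tau$ in place of $g_\tau$.

**Practical Implications.** Each of the tests $g_t\le\varepsilon f_t$ and $\Delta_t\le\varepsilon f_t$ fails at most $9(K-1)/\varepsilon$ times in an entire run. Conversely, for $\varepsilon\le c_0/2$, Theorem 7 gives a run on which both fail during the first $\lfloor c_0K/(2\varepsilon)\rfloor$ iterations. Their worst-case stopping time is therefore $\Theta(K/\varepsilon)$. The variant $\Delta_t\le\varepsilon f_{t+1}$ is the second test with tolerance $\varepsilon/(1+\varepsilon)$.

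**Extensions.** The proof of Theorem 2 applies to positively weighted points after replacing cardinalities by weights. It also covers kernel $K$-means with a positive semidefinite kernel, since finitely many feature vectors span a Euclidean space.

**Limitations.** A small gap measures stationarity and does not imply a near-optimal clustering. The lower bound uses adversarial seeds, and its dimension and sample size grow with $K$ and $T$. We do not determine the sharp rate in fixed dimension or the best constant in (3).

# Supplementary Materials

## A SUPPLEMENTARY PROOFS

### A.1 Proof of Lemma 4

We first allow positive real weights, coincident points and ties. Steps 3–5 remove these allowances. For a fixed finite sequence of partitions with nonempty clusters, the centers, $f_t$, $g_t$ and $\Phi_1$ depend continuously on the positions and weights. In particular, strict distance comparisons survive small perturbations.

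**Step 1: Two core clusters.** Let $\delta=1/100$. Give each $\boldsymbol a_i$ its own new orthogonal copy of $\mathbb R^3$. For each $\boldsymbol\epsilon\in\{\pm1\}^3$ in that copy, create a *site* of weight $\|\boldsymbol a_i\|/8$ at
$$\boldsymbol\epsilon/\sqrt3+\delta\,\epsilon_1\epsilon_2\epsilon_3\,\boldsymbol a_i/\|\boldsymbol a_i\|.$$
The sites form opposite pairs. Any two are at distance at least $2/\sqrt3>1.15$.

While $i$ is active, its sites belong to two *core* clusters $C_+$ and $C_-$. Of each site with $\epsilon_1\epsilon_2\epsilon_3=1$, put the fraction $(1+\sigma_i(t))/2$ in $C_+$ and the rest in $C_-$. Assign the opposite sites so that $C_-=-C_+$. Only finitely many fractions occur, so cutting each site into finitely many coincident points makes these assignments partitions.

Let $V_t\le W_t$ be the sum of the active norms. The four vectors $\boldsymbol\epsilon$ with product $1$ sum to zero. Hence $C_+$ has weight $V_t/2$ and weighted sum $\delta\boldsymbol y_t/2$. The core centers are $\pm\delta\boldsymbol y_t/V_t$ and have norm at most $\delta$. Their distances to all sites lie in $[0.98,1.02]$.

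By (5), each point active at time $t+1$ is assigned to a nearest one of the two core centers at time $t$. In a step of type (i), the core contributes
$$2\delta^2\langle\boldsymbol y_{t+1}-\boldsymbol y_t,\boldsymbol y_t\rangle/V_t\ge2\delta^2\eta W_t \tag{9}$$
to the gap.

**Step 2: Entry and exit.** Consider a site $X$ of weight $w$. If its vector starts out waiting and is first active at time $t_1\ge2$, attach an *entry timer*. If its vector is first retired at time $t_2\ge2$, attach an *exit timer*. Conditions below that refer to an absent timer are omitted.

A timer lies on a line through $X$ in a new orthogonal direction, with coordinate $0$ at $X$. It has three points and two clusters $A,B$. With $\nu>0$ small, these are:

| Timer | Coordinates | Weights | Initial $A$ | Initial $B$ |
|---|---|---|---|---|
| Entry | $-3,\ 3,\ 6$ | $w,\ w,\ \nu$ | $\{-3,X,3\}$ | $\{6\}$ |
| Exit | $0.8,\ 1.6,\ 2$ | $\nu,\ \nu,\ \nu$ | $\{0.8,1.6\}$ | $\{2\}$ |

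There are at most $2+8\cdot2\cdot2m=2+32m$ clusters in total.

Write $t_*$ for $t_1$ or $t_2$, as appropriate. The middle point is initially equidistant from the two centers. Assign it to $B$ from time $t_*-1$ on. Assign $X$ to the entry cluster $A$ while waiting, to the core while active, and to the exit cluster $A$ once retired. As $\nu\to0$, the centers of $(A,B)$ tend to:

| Timer | $t\le t_*-2$ | $t=t_*-1$ | $t\ge t_*$ |
|---|---|---|---|
| Entry | $(0,\ 6)$ | $(-1.5,\ 3)$ | $(-3,\ 3)$ |
| Exit | $(1.2,\ 2)$ | $(0.8,\ 1.8)$ | $(0,\ 1.8)$ |

We check the assignments at these limiting positions.

First consider $X$. Timer centers of other sites are more than $1.15$ away. For $t\le t_1-2$, its nearest center is its entry center $A$. For $t_1-1\le t\le t_2-2$, all its timer centers are at least $1.2$ away, so a core center is nearest. For $t\ge t_2-1$, its exit center $A$ is within $0.8$ and is nearest. These are the prescribed assignments at time $t+1$.

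Next consider a timer point with coordinate $\zeta$. By the table, its choice between $A$ and $B$ is correct. The choice is strict except for the middle point at times $t\le t_*-2$, when the tie is exact for every $\nu$.

Any center $\boldsymbol\mu$ outside this timer is at squared distance $\zeta^2+\|\boldsymbol\mu-X\|^2$ from the point. The prescribed center is at distance less than $|\zeta|$, with two exceptions:

- the entry points $\zeta=\pm3$ at times $t\le t_1-2$;
- the exit point $\zeta=0.8$ at times $t\ge t_2$.

In these cases the distance equals $|\zeta|$, and every center outside the timer is at least $0.98$ from $X$. So all comparisons with outside centers are strict. For small $\nu$, we have a valid run.

The core costs at most $1.02^2V_t$. An entry cluster containing a waiting site of weight $w$ costs at most $18w$. All other costs tend to zero with $\nu$. A step of type (ii) has gap at least $(0.98^2-0.8^2)\eta W_t$ from the retiring sites alone. Every point contributes nonnegatively to the gap. Using (9), we can therefore fix $\nu$ so that
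$$f_t\le19W_t,\qquad g_t\ge2\delta^2\eta W_t\qquad(0\le t<T). \tag{10}$$
If $m=0$, there are no timers and $\Phi_1\le(1+\delta^2)W_t$.

**Step 3: Removing timer ties.** Orient a timer so that $A$ is on the left, and let $k=t_*-1\ge1$. Add $k-1$ points of small weight $\nu'$ to its initial cluster $A$. Call their coordinates $\zeta_1,\dots,\zeta_{k-1}$, and let $\zeta_k$ be the new coordinate of the middle point. Point $l$ is to belong to $B$ from time $l$ on.

We keep the initial total weights and means of $A$ and $B$ unchanged, by an adjustment made below. For $l<k$, the midpoint $\pi_l$ of their centers at time $l$ is then determined by $\zeta_1,\dots,\zeta_l$. Define recursively
$$\zeta_1=\pi_0+\nu',\qquad\zeta_{l+1}=(\pi_l+\pi_{l-1})/2\qquad(1\le l<k).$$
As $\nu'\to0$, all these coordinates tend to $\pi_0$, so they lie between the two centers. Transferring such a point from $A$ to $B$ moves both centers strictly left. Hence $\pi_0>\dots>\pi_{k-1}$. It follows that $\zeta_l<\pi_t$ for $t\le l-2$ and $\zeta_l>\pi_t$ for $l-1\le t<k$. Each point thus moves at its prescribed time, without a tie.

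Now adjust the weight and coordinate of the leftmost timer point to restore the initial weight and mean of $A$. These adjustments tend to zero with $\nu'$. For small $\nu'$, all earlier strict comparisons persist, and the added points inherit those of the middle point. Do this for every timer. The core is unchanged.

**Step 4: Removing core ties.** Take new orthonormal directions $\boldsymbol e_0,\dots,\boldsymbol e_{T+1}$. For $0\le k,t\le T$, put
$$\boldsymbol h_k=\tfrac\delta2\,3^{-k}(\boldsymbol e_k+\boldsymbol e_{k+1}),\qquad s_k(t)=\begin{cases}1,&k\le t,\\-1,&k>t,\end{cases}\qquad\boldsymbol Z_t=\sum_ks_k(t)\boldsymbol h_k .$$
The inner products of $\boldsymbol h_k$ with $\boldsymbol h_{k-1},\boldsymbol h_k,\boldsymbol h_{k+1}$, where present, are in the ratio $3:2:\frac13$. All others vanish. Therefore $\langle\boldsymbol h_k,\boldsymbol Z_t\rangle$ is nonzero with sign $s_k(t+1)$ for $t<T$. The $\boldsymbol h_k$ are linearly independent. So are the $\boldsymbol Z_t$, since $\boldsymbol Z_t-\boldsymbol Z_{t-1}=2\boldsymbol h_t$ and $\boldsymbol Z_0$ involves $\boldsymbol h_0$.

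Add the points $\pm\boldsymbol h_k$ with small weight $\nu''$. At time $t$, assign $s_k(t)\boldsymbol h_k$ to $C_+$ and its negative to $C_-$. These points have norm below $\delta$, so they are much closer to the core centers than to any timer center.

For each opposite pair $\pm\boldsymbol x$ of points at sites, choose $\boldsymbol\xi_{\boldsymbol x}\in\operatorname{span}\{\boldsymbol h_k\}$ such that $\langle\boldsymbol\xi_{\boldsymbol x},\boldsymbol Z_t\rangle=\pm1$ whenever $\boldsymbol x\in C_\pm$ at time $t+1$. Linear independence makes this possible. Move the pair to $\pm(\boldsymbol x+\chi\boldsymbol\xi_{\boldsymbol x})$, with $\chi>0$.

The core centers remain opposite. The center of $C_+$ is a positive multiple of
$$\delta\boldsymbol y_t/2+\nu''\boldsymbol Z_t+\mathcal O(\chi),$$
where the error lies in $\operatorname{span}\{\boldsymbol h_k\}$. The inner products of this vector with $\boldsymbol x+\chi\boldsymbol\xi_{\boldsymbol x}$ and $\boldsymbol h_k$ are, respectively,
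$$\tfrac\delta2\langle\boldsymbol x,\boldsymbol y_t\rangle+\chi\nu''\langle\boldsymbol\xi_{\boldsymbol x},\boldsymbol Z_t\rangle+\mathcal O(\chi^2)\qquad\text{and}\qquad\nu''\langle\boldsymbol h_k,\boldsymbol Z_t\rangle+\mathcal O(\chi).$$
If $\boldsymbol x$ is active at time $t+1$, then $\langle\boldsymbol x,\boldsymbol y_t\rangle$ is zero or has the prescribed sign. Choose $\nu''$ small enough to preserve all earlier strict comparisons, and then choose $\chi$ sufficiently small. Every point now has a unique nearest center, namely the prescribed one.

**Step 5: Removing weights.** Perturb the weights to rationals and multiply them by a common denominator. This scaling preserves the ratios of $f_t$, $g_t$ and $\Phi_1$. Replace each point of integer weight by that many sufficiently close unit-weight points, all distinct.

The perturbations in Steps 3–5 can be arbitrarily small. Thus the ratio bounds from Step 2 survive up to a factor of two, which proves the lemma. ∎

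### A.2 Proof of Lemma 5

**A folding identity.** The functions $\alpha(x)$ and $\beta(x)$ have the signs of $\cos2\pi x$ and $\sin2\pi x$. They satisfy
$$|\alpha(x)|=1-p(2x)/2,\qquad|\beta(x)|=p(2x)/2.$$
Define
$$\begin{aligned}
\Psi(v,x)&=3p(v)+3p(x)-2p(v)p(x),\\
G(v,x)&=3\big(|\alpha(v)\alpha(x)|-\alpha(v)\alpha(x)\big)+|\beta(v)\beta(x)|-\beta(v)\beta(x)\ \ge0 .
\end{aligned}$$
Expanding gives
$$3|\alpha(v)\alpha(x)|+|\beta(v)\beta(x)|=3-\tfrac12\Psi(2v,2x),\qquad3\alpha(v)\alpha(x)=3-\Psi(v,x)+p(v)p(x).$$
Hence
$$G(v,x)=\Psi(v,x)-\tfrac12\Psi(2v,2x)-p(v)p(x)-\beta(v)\beta(x). \tag{11}$$

Let $N(v,x)=G(v,x)+\frac12G(2v,2x)\ge0$. Call the arcs $[i/8,(i+1)/8]$ of $\mathbb R/\mathbb Z$ *octants*. Then $N(v,x)=0$ exactly when $v$ and $x$ share an octant. Indeed, $G(v,x)=0$ means that they share a closed quadrant. Within a quadrant, $\beta(2\,\cdot)$ does not change sign, while $\alpha(2\,\cdot)$ vanishes and changes sign exactly at the midpoint.

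By compactness, there is $\rho\in(0,1]$ such that
$$N(v,x)\ge\rho\quad\text{whenever}\quad\operatorname{dist}(v-x,\mathbb Z)\ge\tfrac5{32}. \tag{12}$$

**Definition of $\boldsymbol m$.** Let $q(u)$ be the nearest multiple of $\frac14$ to $u$, rounding ties down. Put
$$\lambda_u(x)=\tfrac14\big(\beta(x-q(u))-\beta(u-q(u))\big).$$
Then $|\lambda_u|\le\frac12$, and $\lambda_u(x)=x-u$ whenever $|x-q(u)|\le\frac14$. The function $\beta(\cdot-q(u))$ is one of $\pm\alpha,\pm\beta$. Reading off coefficients therefore gives uniformly bounded vectors $\boldsymbol m(u,v)$ with
$$\langle\boldsymbol m(u,v),\Gamma(x)\rangle=2+\Psi(v,x)+\tfrac12\Psi(2v,2x)+\rho\lambda_u(x). \tag{13}$$

**Part (a).** By (11) and (13), the expression in (a) equals
$$N(v,x)+\rho\,e(x),\qquad e(x)=\lambda_u(x)-\tfrac12\lambda_{2u}(2x).$$
It is $1$-periodic in $x$ and affine on each octant, so it suffices to check $x\in\frac18\mathbb Z$.

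Let $o=q(2u)/2$, so $|o-u|\le\frac1{16}$. The number $|o-q(u)|$ is a multiple of $\frac18$ and is at most $\frac3{16}$, hence at most $\frac18$. On $[o-\frac18,o+\frac18]$, both $\lambda_u(x)$ and $\frac12\lambda_{2u}(2x)$ therefore equal $x-u$, and $e$ vanishes.

Modulo $1$, every other point of $\frac18\mathbb Z$ has distance at least $\frac14-\frac1{16}-\frac1{32}=\frac5{32}$ from $v$. There (12) and $|e|\le1$ give nonnegativity.

Finally, adjacent points share an octant. Thus $N(v,u)=e(u)=0$, which gives equality at $x=u$.

**Part (b).** Let $\omega=v-u$. For $u,v,x\in[0,\frac1{16}]$, equation (13) becomes
$$\langle\boldsymbol m(u,v),\Gamma(x)\rangle=2+24(v+x)-96vx+\rho(x-v+\omega).$$
Put $x_0=(24-\rho)/96$ and $\gamma(x)=\sqrt{96}\,(x-x_0)$. Adding $\gamma(v)\gamma(x)$ to the display gives $2+96x_0^2+\rho\omega+2\rho x$. Since $p(x)=4x$ here, we may take
$$\boldsymbol b_\omega=(2+96x_0^2+\rho\omega,\ \rho/2,\ 0,0,0).$$

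**Part (c).** Completing squares in (13) gives
$$\langle\boldsymbol m(u,v)-\Gamma(v),\Gamma(x)\rangle=D(v,x)+\varphi(v)+\varphi(x)+\rho\lambda_u(x), \tag{14}$$
where
$$\begin{aligned}
D(v,x)&=(p(v)-p(x))^2+\tfrac12(p(2v)-p(2x))^2+\tfrac12\|\Gamma(v)-\Gamma(x)\|^2\ \ge0,\\
\varphi(x)&=1+3p(x)-p(x)^2+\tfrac12\big(3p(2x)-p(2x)^2\big)-\tfrac12\|\Gamma(x)\|^2 .
\end{aligned}$$
On each octant, $p$ and $\beta$ have slopes $\pm4$. Hence $D(v,u)=96/M^2$ for adjacent points with $v-u=1/M$.

Let $A=\rho M/2$ and $B(y)=A\sin^2(\pi y)/\pi^2$. On the grid $M^{-1}\mathbb Z/\mathbb Z$, define
$$Y(x)=D(v,x)+B(x-v)+\rho\lambda_u(x)-M^{-2}\mathbf 1_{\{x\equiv v\}}.$$
The value $Y_0=Y(u)=96/M^2+B(1/M)$ does not depend on $u$ and is at most $(96+A)/M^2$.

Suppose $x=u+i/M$ with $0<|i|\le M/16$. Then $\rho\lambda_u(x)=2Ai/M^2$. Also $|x-v|\le\frac3{32}$, so $B(x-v)\ge0.9A(i-1)^2/M^2$. Therefore
$$M^2\big(Y(x)-Y_0\big)\ge A\big(0.9(i-1)^2+2i-1\big)-97\ge0.6A-97 .$$
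Every remaining grid point $x\not\equiv u$ has $\operatorname{dist}(x-v,\mathbb Z)\ge\frac1{32}$, and so
$$Y(x)-Y_0\ge A\sin^2(\pi/32)/\pi^2-\tfrac12-(97+A)/M^2 .$$
Since $A=\rho M/2$, we can fix a sufficiently large power of two $M$ such that
$$Y(x)-Y_0\ge M^{-2}\qquad(x\not\equiv u). \tag{15}$$

Now consider the symmetric $M\times M$ matrix, indexed by the grid,
$$H(v,x)=C_0+\varphi(v)+\varphi(x)-B(x-v)+M^{-2}\mathbf 1_{\{x\equiv v\}}.$$
We have $B(y)=A(1-\cos2\pi y)/(2\pi^2)$, and the kernel $\cos2\pi(x-v)$ is positive semidefinite. For $\boldsymbol\xi\in\mathbb R^M$ with coordinate sum $s$, it follows that
$$\boldsymbol\xi^\top H\boldsymbol\xi\ge(C_0-A)s^2-2|s|\,\|\varphi\|\,\|\boldsymbol\xi\|+M^{-2}\|\boldsymbol\xi\|^2,$$
where $\|\varphi\|$ is the Euclidean norm on the grid. Thus $H$ is positive definite once $C_0>A+M^2\|\varphi\|^2$.

Fix such a $C_0$ and write $H(v,x)=\langle\Gamma_*(v),\Gamma_*(x)\rangle$, where the $\Gamma_*(x)$ form a basis of $\mathbb R^M$. Choose $\boldsymbol b_*$ with $\langle\boldsymbol b_*,\Gamma_*(x)\rangle=C_0-Y_0$ for every grid point $x$. By (14), the expression in (c) equals $Y(x)-Y_0$. It vanishes at $x\equiv u$, and (15) gives the required bound elsewhere. ∎
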